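\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{Discovery of First-Order Causal Models\\ with Persistent Hidden Drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mechanisms behind a time series often change with a hidden process, and the changes produce spurious edges. Conditioning on time removes them if the hidden process is a smooth function of time. This paper treats hidden processes that may change at every step. Each observation depends on the previous one and on a hidden Markov state of any dimension, whose transitions may depend on the current observation. Besides positivity, boundedness, moment and continuity conditions, we assume that these transitions are persistent: under each of them, every nonconstant function of the state is positively autocorrelated. First, we determine exactly what can be learned about the mechanism. The odds ratio between consecutive observations, given the hidden state, is identifiable in distribution, and no finer feature is. Second, we deduce that the lagged causal graph is identifiable, without faithfulness, when there are no instantaneous edges. The instantaneous graph, with all its directions, is identifiable when each variable depends nondegenerately on its own past and has no other lagged parent. Third, for stationary binary data and reversible transitions with autocorrelation at least $\rho$, under uniform bounds, the smallest detectable edge strength decays as a power of the sample size, with an exponent of order $\sqrt\rho$. Counterexamples show that persistence, the single lag and the timing of the feedback cannot be dropped.
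\end{abstract}

\section{Introduction}

Time series in neuroscience and economics are rarely recorded together with everything that drives them. Arousal shifts the firing of many neurons at once. Market sentiment moves many prices and is itself moved by them. Such a hidden driver changes the causal modules over time, and a method that ignores it reports edges that are not there. Zhang et al.~\cite{Zhang15} showed how to remove these edges when the confounders are smooth functions of time or of a domain index. The index then serves as a surrogate, and conditioning on it holds the confounders fixed. This requires many observations at nearly the same value of the confounders. It offers no protection against a driver that moves on the time scale of the sampling, or one that reacts to the data.

We replace smoothness by \emph{persistence}. The driver is a Markov state, and each of its transition kernels makes every nonconstant function of the state positively autocorrelated, however weakly. The driver may have any dimension, even when the observations are binary. It may affect every module, including the strength and existence of its edges. For models with one lag, and under the regularity conditions of Section~\ref{Sec:assumptions}, we answer three questions.

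\begin{itemize}
\item \emph{Which features of the changing mechanism can be recovered?} Exactly those that are functions of the odds ratio between the present and the previous observation, given the driver. Their joint distribution with the data is identifiable (Theorem~\ref{Th:main}).

\item \emph{When does this determine the causal graph?} It does so when all edges are lagged, with no faithfulness assumption. It also does so when the edges between different variables are instantaneous and each variable depends nondegenerately on its own past. Graphs with both kinds of edges are identified under a graphical condition and a genericity condition (Corollaries~\ref{Cor:lag}--\ref{Cor:both}).

\item \emph{How much power does a fast driver cost?} For a stationary finite-valued series with uniformly bounded densities and reversible transitions of autocorrelation at least $\rho$, an explicit test detects edges of strength $n^{-c}$ from $n$ observations, with $c$ of order $\sqrt\rho$. For a binary series this order is optimal (Theorem~\ref{Th:rate}).
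\end{itemize}

Section~\ref{Sec:problem} sets up the model and reviews earlier work. Section~\ref{Sec:main} proves the identification theorem. Section~\ref{Sec:graph} derives the results on graphs and shows where they stop. Section~\ref{Sec:rate} treats finite samples.

\section{Problem Definition and Related Work}\label{Sec:problem}

\subsection{Causal Discovery from Time Series with Hidden Variables}

Constraint-based methods for time series can allow arbitrary hidden variables~\cite{Entner10,Gerhardus20}. Under faithfulness they return a partial ancestral graph. When one autocorrelated driver affects all the series, however, there are typically no conditional independences among the observations for them to use.

Other methods rely on linearity. Geiger et al.~\cite{Geiger15} identify parts of the transition matrix of a vector autoregression with a limited number of hidden components, using non-Gaussian noise or the absence of feedback. Hochsprung et al.~\cite{Hochsprung25} identify direct effects in linear models under conditions on the graph and its lags.

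\subsection{With a Hidden Markov Driver}

The observations $V_t$ take values in a separable metric space $\V$, which carries a $\sigma$-finite measure $\nu$ of full support. The main cases are a finite set and $\mathbb R^d$. The hidden driver $\theta_t$ takes values in an unknown standard Borel space $\Theta$. The pair $(\theta_t,V_t)_{t\ge0}$ is a Markov chain, updated in two stages:
\begin{equation}\label{Eq:model}
\theta_{t+1}\sim Q_{V_t}(\theta_t,\cdot),\qquad
V_{t+1}\sim k_{\theta_{t+1}}(w\,|\,V_t)\,\nu(dw).
\end{equation}
We call the conditional density $k_\theta$ the \emph{mechanism} in state $\theta$. When $V_t$ is a vector, it is the product of the causal modules of the coordinates. If $Q_v$ depends on $v$ there is \emph{feedback}, and the driver is a hidden mediator as well as a confounder.

A quantity is \emph{identifiable} in a class of models if any two members that give $(V_t)$ the same distribution agree on it. The two members may have different hidden spaces. For a stationary ergodic series, one infinite trajectory determines the distribution of $(V_t)$.

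Fix a reference point $o\in\V$. The \emph{odds ratio} of the mechanism is the function
\begin{equation}\label{Eq:OR}
R_\theta(v,w)=\frac{k_\theta(w\,|\,v)\,k_\theta(o\,|\,o)}{k_\theta(o\,|\,v)\,k_\theta(w\,|\,o)} .
\end{equation}
It is identically 1 exactly when the previous observation has no direct effect on the next.

The difficulty is already present for one binary series. Repeated values may occur because $V_{t-1}$ affects $V_t$, or because the driver favors the same value at both times. This is Heckman's problem of separating state dependence from heterogeneity~\cite{Heckman81}. Chamberlain~\cite{Chamberlain85} solved it for a logistic model in which the heterogeneity is constant in time. The surrogate approach~\cite{Zhang15,Huang20} allows smooth variation.

For Markov drivers, identification is known with finitely many regimes under linear independence conditions (see~\cite{Balsells26} and its references). On general state spaces it is known when the observation is the hidden state plus independent noise~\cite{Gassiat20}. The closest work is that of Hu and Shum~\cite{Hu12}. The timing in Eq.~\ref{Eq:model} is their limited feedback condition, and we borrow their idea of cancelling the hidden transitions so that a cross ratio of the mechanism remains. They cancel by inverting operators that link the hidden state to the observations. These operators must be injective, which is impossible if the observations are binary and the driver is continuous.

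We assume nothing of this kind. The cancellation comes instead from runs of repeated values. That run lengths are governed by powers of a restricted transition operator is familiar from the study of aggregated Markov chains~\cite{Fredkin86}.

\section{Identification of the Odds Ratio}\label{Sec:main}

\subsection{Assumptions}\label{Sec:assumptions}

A Markov kernel $Q$ with invariant probability $\pi$ is \emph{persistent} if
\begin{equation}\label{Eq:persistent}
\int f\,Qf\,d\pi>0\qquad\text{for every nonzero } f\in L^2(\pi).
\end{equation}
Equivalently, every nonconstant square-integrable function of the stationary chain has positive autocovariance at lag one. Two large families have this property.

The first consists of reversible continuous-time Markov processes sampled at a fixed interval, however long. Here $Q=e^{-L}$ with $L$ self-adjoint and nonnegative, so the integral equals $\|e^{-L/2}f\|^2$. Stationary Langevin diffusions in any dimension are examples. The second consists of the kernels $pI+(1-p)Q'$ with $p>1/2$, where $Q'$ is any kernel preserving $\pi$. These need not be reversible. The case $p=1$ is a fixed domain index. Persistence excludes a driver with a component that is drawn afresh at each step.

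Let $\pi$ be a reference probability on $\Theta$, and let $\A=\bigcap_{p<\infty}L^p(\pi)$ be the algebra of functions with all moments finite. Write $k_{vw}$ for the function $\theta\mapsto k_\theta(w\,|\,v)$, and define the operator
\[
A_{vw}f=Q_v(k_{vw}f).
\]
We make the following assumptions.

\begin{itemize}
\item[(A1)] Each $Q_v$ is persistent with respect to an invariant probability $\pi_v$. The density $r_v=d\pi_v/d\pi$ exists, and $r_v$ and $1/r_v$ belong to $\A$.

\item[(A2)] The function $k_\theta(w\,|\,v)$ is positive, bounded, and continuous in $(v,w)$. Every ratio $k_{vw}/k_{v'w'}$ belongs to $\A$. For each $(v,w)$, the function $\log R_\theta(v,w)$ is bounded in $\theta$.

\item[(A3)] The pair $(\theta_0,V_0)$ has a density $h_v(\theta)$ with respect to $\pi\otimes\nu$, and each $h_v$ lies in $L^p(\pi)$ for some $p>2$. For every $n$, the density of $(V_0,\dots,V_n)$, namely
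\begin{equation}\label{Eq:path}
(v_0,\dots,v_n)\longmapsto\int h_{v_0}\,A_{v_0v_1}\cdots A_{v_{n-1}v_n}1\,d\pi ,
\end{equation}
is continuous.
\end{itemize}

On a finite alphabet, (A2) holds whenever the transition probabilities are bounded away from zero. It also holds for logistic autoregressions, and for autoregressions with additive Gaussian noise, when the driver enters through an additive input that has all exponential moments. For a stationary model without feedback, take $\pi$ to be the distribution of $\theta_t$. Then (A3) follows from (A2) by bounded convergence.

\subsection{Recovering the Odds Ratio from Runs}

Put $D_{vw}=k_{vw}/k_{vv}$, and regard it as a multiplication operator. Everything rests on the identity
\begin{equation}\label{Eq:key}
A_{vv}^{\,j-1}A_{vw}=A_{vv}^{\,j}D_{vw},\qquad j\ge1 .
\end{equation}
The left side describes a run of $j$ copies of $v$ followed by $w$. The right side still makes sense at $j=0$, where it describes a move from $v$ to $w$ during which the driver stands still. For example, the probability that a binary series begins with $i$ zeros, $j$ ones and a zero is
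\[
\int h_0\,A_{00}^{\,i}D_{01}A_{11}^{\,j}D_{10}\,d\pi .
\]
At $i=j=0$ this becomes $\int h_0/R_\theta(1,1)\,d\pi$, with $o=0$. Persistence is what permits the extrapolation to runs of length zero.

\begin{Theorem}\label{Th:main}
Consider the class of models \eqref{Eq:model} that satisfy (A1)--(A3).
\begin{enumerate}
\item[(a)] The joint distribution of $(V_t)_{t\ge0}$ and $(R_{\theta_t})_{t\ge1}$ is identifiable.
\item[(b)] Let $k$ and $k'$ be positive, bounded, continuous mechanisms with the same odds ratio. The class contains a model with two hidden states, both of positive probability at every time, whose mechanisms are $k$ and $k'$, and which is observationally equivalent to a model with one hidden state.
\end{enumerate}
\end{Theorem}

By (b), a feature of the mechanism whose distribution is identifiable must take the same value at $k$ and $k'$. The odds ratio is therefore the finest identifiable feature. By (a), the conditional distribution of its whole trajectory given the data is identifiable as well. In this sense the data determine how the causal strengths have changed over time.

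The extrapolation uses the following form of the mean ergodic theorem.

\begin{Lemma}\label{Lem:poly}
There are real polynomials $p_1,p_2,\dots$ with $p_m(0)=0$ and the following property. If $T$ is a bounded operator on a real Hilbert space and $\langle f,Tf\rangle>0$ for all $f\neq0$, then $p_m(T)f\to f$ for every $f$.
\end{Lemma}

\begin{proof}
The function $\phi_m(z)=1-\frac1m\int_0^m e^{-sz}ds$ is entire and vanishes at $0$. Let $p_m$ be a Taylor polynomial of $\phi_m$ whose omitted coefficients $a_j$ satisfy $\sum_j|a_j|m^j\le1/m$. Then $\|p_m(T)-\phi_m(T)\|\le1/m$ once $m\ge\|T\|$. It remains to show that $B_m=\frac1m\int_0^me^{-sT}ds$ tends to zero strongly.

The derivative of $\|e^{-sT}f\|^2$ in $s$ is nonpositive, so $\|e^{-sT}\|\le1$ and $\|B_m\|\le1$. Also $B_mT=(I-e^{-mT})/m\to0$, so $B_m\to0$ on the range of $T$. This range is dense, since a vector $g$ orthogonal to it satisfies $\langle g,Tg\rangle=0$.
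\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:main}]
We first record two consequences of the assumptions. Let $\mathcal D=\bigcup_{p>2}L^p(\pi)$. By (A1) and H\"older's inequality, $\A$ and $\mathcal D$ are unchanged if $\pi$ is replaced by $\pi_v$, and both are closed under multiplication by members of $\A$. The operator $Q_v$ and its adjoint $Q_v^*$ with respect to $\pi_v$ are contractions on every $L^p(\pi_v)$. Hence $Q_v$ preserves $\A$, and its adjoint with respect to $\pi$, which is $g\mapsto r_vQ_v^*(g/r_v)$, preserves $\mathcal D$.

Next, let $H_v=L^2(k_{vv}\pi_v)$, with inner product $\langle\cdot,\cdot\rangle_v$. Since $k_{vv}$ is bounded, $H_v$ contains $\mathcal D$, and $A_{vv}$ is an operator on $H_v$ of norm at most $\sup k_{vv}$. For nonzero $f\in H_v$, persistence gives
\begin{equation}\label{Eq:positive}
\langle f,A_{vv}f\rangle_v=\int (k_{vv}f)\,Q_v(k_{vv}f)\,d\pi_v>0 .
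\end{equation}
So Lemma~\ref{Lem:poly} applies to $A_{vv}$ on $H_v$.

\medskip
\noindent\emph{Step 1: walks with virtual steps.} Take a sequence $u_0,\dots,u_N$ in $\V$ and mark each of its steps as real or virtual, the first step being real. Let $B_i=A_{u_{i-1}u_i}$ if step $i$ is real, and $B_i=D_{u_{i-1}u_i}$ if it is virtual. The \emph{value} of this marked walk is $\int h_{u_0}B_1\cdots B_N1\,d\pi$. We show by induction on the number of virtual steps that every value is identifiable.

With no virtual steps, the value is the density \eqref{Eq:path} at a point. It is identifiable because this density is continuous and $\nu$ has full support.

Otherwise, let step $i$, from $v$ to $w$, be the first virtual step. Step $i-1$, from $u$ to $v$ say, is real. Taking adjoints yields $g\in\mathcal D$ such that, for all $\varphi\in\A$,
\[
\int h_{u_0}B_1\cdots B_{i-1}\varphi\,d\pi=\int g\,k_{uv}\,\varphi\,d\pi=\langle\tilde g,\varphi\rangle_v,
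\qquad \tilde g=\frac{g\,k_{uv}}{r_v\,k_{vv}}\in\mathcal D .
\]
Put $f=D_{vw}B_{i+1}\cdots B_N1\in\A$ and $c(j)=\langle\tilde g,A_{vv}^{\,j}f\rangle_v$. The value of the walk is $c(0)$. For $j\ge1$, Eq.~\ref{Eq:key} shows that $c(j)$ is the value of the walk in which step $i$ is replaced by $j$ real steps $v\to\cdots\to v\to w$. That walk has fewer virtual steps, so $c(j)$ is identifiable. Writing $p_m(z)=\sum_{j\ge1}p_{m,j}z^j$, we obtain from Lemma~\ref{Lem:poly}
\[
c(0)=\lim_{m\to\infty}\sum_{j\ge1}p_{m,j}\,c(j).
\]
The coefficients do not depend on the model, so $c(0)$ is identifiable.

\medskip
\noindent\emph{Step 2: closed virtual walks.} For $u,x,y\in\V$, the virtual walk $u\to x\to y\to u$ acts as multiplication by
\begin{equation}\label{Eq:loop}
\ell_u(x,y)=D_{ux}D_{xy}D_{yu}
=\frac{R(u,x)\,R(x,y)\,R(y,u)}{R(u,u)\,R(x,x)\,R(y,y)} .
\end{equation}
By (A2) this is a bounded positive function of $\theta$. Cancelling common factors gives
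\begin{equation}\label{Eq:recover}
R(x,y)=\frac{\ell_u(x,y)\,\ell_u(o,o)}{\ell_u(x,o)\,\ell_u(o,y)} .
\end{equation}

Fix a path $v_0,\dots,v_n$ of positive density. For bounded functions $F_1,\dots,F_n$ on $\Theta$, the conditional expectation of $\prod_tF_t(\theta_t)$ given this path is
\[
\frac{\int h_{v_0}\,A_{v_0v_1}F_1\,A_{v_1v_2}F_2\cdots A_{v_{n-1}v_n}F_n\,d\pi}
{\int h_{v_0}\,A_{v_0v_1}A_{v_1v_2}\cdots A_{v_{n-1}v_n}1\,d\pi},
\]
where each operator acts on everything to its right. If each $F_t$ is a finite product of functions $\ell_{v_t}(x,y)$, both integrals are values of marked walks. Hence all conditional mixed moments of the variables $\ell_{v_t}(x,y)(\theta_t)$ are identifiable. These variables are bounded, so the moments determine their joint conditional distribution. Eq.~\ref{Eq:recover} then gives that of the variables $R_{\theta_t}(x,y)$. Since $R_\theta$ is continuous, countably many pairs $(x,y)$ determine it. This proves (a).

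\medskip
\noindent\emph{Step 3: the converse.} Since $k$ and $k'$ have the same odds ratio,
\[
k'(w\,|\,v)=a(v)\,k(w\,|\,v)\,b(w)
\]
for positive continuous functions $a$ and $b$. Let $\Theta=\{1,2\}$, with mechanisms $k_1=k$ and $k_2=k'$. Define two probability vectors on $\Theta$ by
\[
\mu_v=\frac{(a(v),\,1)}{1+a(v)},\qquad \beta_w=\frac{(1,\,b(w))}{1+b(w)},
\]
and let $k^*(w\,|\,v)=\sum_\theta\mu_v(\theta)k_\theta(w\,|\,v)$. Direct substitution gives
\begin{equation}\label{Eq:bayes}
\mu_v(\theta)\,k_\theta(w\,|\,v)=k^*(w\,|\,v)\,\beta_w(\theta).
\end{equation}
Put $\epsilon_v=\frac12\min_\theta\mu_v(\theta)$ and $\pi_v=(\mu_v-\epsilon_v\beta_v)/(1-\epsilon_v)$, a positive probability vector. Let $Q_v$ keep the state with probability $\epsilon_v$ and otherwise redraw it from $\pi_v$. This kernel is persistent, and $\beta_vQ_v=\mu_v$.

Give $V_0$ any continuous density and draw $\theta_0$ from $\beta_{V_0}$. Suppose that $\theta_t$ has conditional distribution $\beta_{V_t}$ given $V_0,\dots,V_t$. Then $\theta_{t+1}$ has conditional distribution $\mu_{V_t}$. By Eq.~\ref{Eq:bayes}, $V_{t+1}$ has conditional density $k^*(\cdot\,|\,V_t)$, and the supposition holds again at time $t+1$. So $(V_t)$ is a Markov chain with the fixed mechanism $k^*$. This mechanism is positive, bounded and continuous, and both models satisfy (A1)--(A3).
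\end{proof}

The reweighting by $b(w)$ in Step 3 is the distortion caused by sampling on the outcome, which is well known to preserve odds ratios~\cite{Didelez10}. As far as identification of the mechanism is concerned, a persistent driver with feedback does exactly as much harm as outcome-dependent sampling.

\section{From Odds Ratios to Causal Graphs}\label{Sec:graph}

Let $V_t$ have $d$ coordinates and let $\nu$ be a product measure. Suppose that in each state $\theta$ the mechanism factorizes according to an acyclic graph $G_\theta$:
\[
k_\theta(w\,|\,v)=\prod_{i=1}^d k_{i,\theta}(w_i\,|\,PA^i).
\]
The modules $k_{i,\theta}$ are positive continuous conditional densities. The set $PA^i$ consists of the lagged coordinates $v_j$ and the current coordinates $w_j$ on which the module actually depends. The graph may vary with $\theta$, so edges may appear, vanish or reverse. We say that \emph{the graph is identifiable} in a class if the joint distribution of $(V_t)_{t\ge0}$ and $(G_{\theta_t})_{t\ge1}$ is. A graph that does not vary is then determined outright.

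Call a set $S$ of coordinates of $(v,w)$ \emph{active} for a function if some mixed difference of the function, taken once in each coordinate of $S$, is nonzero. If $S$ contains both a lagged and a current coordinate, it is active for $\log k_\theta$ exactly when it is active for $\log R_\theta$. By continuity, this can be checked at countably many points. By Theorem~\ref{Th:main}, it therefore suffices to read $G_\theta$ off these active sets. In the proofs we fix $\theta$ and omit it.

\subsection{Lagged Edges}

\begin{Corollary}\label{Cor:lag}
The graph is identifiable among the models that satisfy (A1)--(A3) and have no instantaneous edges.
\end{Corollary}

\begin{proof}
We show that $v_j\to w_i$ if and only if $\{v_j,w_i\}$ is active for $\log k$. Only the module $k_i$ involves $w_i$, so the set is inactive when the edge is absent. Conversely, suppose it is inactive, and let $v,v'$ differ only in coordinate $j$. Then $k_i(\cdot\,|\,v)/k_i(\cdot\,|\,v')$ is constant. Both densities integrate to one, so they are equal and the edge is absent.
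\end{proof}

For instance, let the coordinates take values in $\{0,1\}$, and let the log odds of $V_{t,i}=1$ be $\sum_jJ_{ij}V_{t-1,j}+g_i(\theta_t)$. Then $\log R(v,w)=w^\top Jv$, with $o=0$. So the entire coupling matrix is identifiable, however many hidden inputs there are.

\subsection{An Advantage of Autocorrelation in Orienting Instantaneous Edges}

Now let the relations between different variables be instantaneous, as in~\cite{Zhang15}, and let each variable also depend on its own past. The modules then have the form $k_{i,\theta}(w_i\,|\,x,v_i)$, where $x$ lists the instantaneous parents. Call the self-dependence \emph{nondegenerate} if, for all $i$, $\theta$ and $x$, a function of $w_i$ that has mean zero under $k_{i,\theta}(\cdot\,|\,x,v_i)$ for every $v_i$ must vanish almost everywhere. For a binary variable this only says that its previous value matters at each $x$ and $\theta$. The condition does not limit the dimension of the driver.

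\begin{Corollary}\label{Cor:inst}
The graph, including the direction of every edge, is identifiable among the models that satisfy (A1)--(A3), have only the lagged edges $v_i\to w_i$, and have nondegenerate self-dependence.
\end{Corollary}

\begin{proof}
For $j\ne i$, we show that $w_j\to w_i$ if and only if $\{v_i,w_j\}$ is active for $\log k$. Only $k_i$ involves $v_i$, so the set is inactive when the edge is absent. Conversely, suppose it is inactive, and let $x,x'$ differ only in $w_j$. Then
\[
g(w_i)=k_i(w_i\,|\,x',v_i)\,/\,k_i(w_i\,|\,x,v_i)
\]
does not depend on $v_i$. The function $g-1$ has mean zero under $k_i(\cdot\,|\,x,v_i)$ for every $v_i$. Hence $g=1$, and the edge is absent.
\end{proof}

The changes of different modules need not be independent here, and the noise may be Gaussian. Consider
\[
V_t=BV_t+\Lambda V_{t-1}+g(\theta_t)+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\Sigma),
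\]
where $B$ is acyclic and $\Lambda,\Sigma$ are diagonal and invertible. Then $\log R(v,w)=v^\top\Lambda\Sigma^{-1}(I-B)w$. Dividing each row of this matrix by its diagonal entry recovers $I-B$.

\subsection{Edges of Both Kinds}

When both kinds of edges occur, an active pair $\{v_j,w_i\}$ may come from a lagged edge or from a common child. Larger active sets can separate the two. Let $F_i=\{w_i\}\cup PA^i$ be the \emph{family} of $w_i$.

\begin{Corollary}\label{Cor:both}
The graph is identifiable among the models that satisfy (A1)--(A3) and, in every state, the following conditions:
\begin{enumerate}
\item[(i)] every variable has a lagged parent;
\item[(ii)] for every edge $w_i\to w_j$, some parent of $w_i$ is not a parent of $w_j$;
\item[(iii)] each $F_i$ is active for $\log k_i$.
\end{enumerate}
\end{Corollary}

\begin{proof}
If $F_i\subseteq F_j$ with $i\neq j$, then $w_i\to w_j$, and by acyclicity every parent of $w_i$ is a parent of $w_j$. So by (ii) no family contains another. A mixed difference over $F_i$ therefore annihilates every $\log k_j$ with $j\ne i$, and by (iii) $F_i$ is active for $\log k$. Every active set lies within a family. Hence, by (i), the families are the maximal active sets that contain both kinds of coordinates.

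It remains to find the child in each family. Suppose another graph with the same families assigns the child $w_{s(i)}$ to $F_i$, for a permutation $s$. Then $w_{s(i)}\to w_i$ in the first graph whenever $s(i)\ne i$. A nontrivial cycle of $s$ would give a directed cycle, so $s$ is the identity.
\end{proof}

On finite alphabets, (iii) fails only for a Lebesgue null set of probability tables. Indeed, a mixed difference is an analytic function of the table, and it is nonzero when the log odds between two values of $w_i$ are a product of indicators of the parents.

\subsection{Limits of Identifiability}

Corollary~\ref{Cor:lag} becomes false if any of the three structural assumptions is removed. In the first two examples, $\V=\Theta=\{-1,1\}$.

\begin{Example}[Zero autocorrelation]
Let $V_t$ have conditional mean $\theta_t/2$, and draw $\theta_{t+1}$ with mean $V_t/2$, regardless of $\theta_t$. There is no edge, and Eq.~\ref{Eq:persistent} holds with $\ge$ in place of $>$. Yet $(V_t)$ is the Markov chain with conditional mean $V_{t-1}/4$, which is also a model with an edge and no driver.
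\end{Example}

\begin{Example}[Feedback from two observations]
Let $V_t$ have conditional mean $\theta_tV_{t-1}/2$, so that the edge is always present. Let $V_0$ and $\theta_1$ be independent and uniform. With probability $1/2$ put $\theta_{t+1}=\theta_t$, and otherwise draw $\theta_{t+1}$ with mean $-V_{t-1}V_t/2$. Each of these transitions is persistent. If $\theta_t$ is uniform given $V_0,\dots,V_{t-1}$, then so is $V_t$. Once $V_t$ is seen, $\theta_t$ has mean $V_{t-1}V_t/2$, and $\theta_{t+1}$ is uniform again. Thus the $V_t$ are independent fair signs, as in a model with no edge.
\end{Example}

\begin{Example}[Two lags]
Write $x=2\cos\omega$ and $[b]=b+1/b$, so that $|1-be^{i\omega}|^2=b([b]-x)$. Let $U$ be the centered stationary Gaussian process with spectral density
\[
12\,(4-x)(7-x)\Big/\prod_{b\in\{1/2,\,1/3,\,1/4,\,1/6\}}([b]-x),
\]
where unit white noise has density 1. Let $(b_1,b_2)$ be either $(1/2,1/6)$ or $(1/3,1/4)$. In both cases $b_1b_2=1/12$ and $[b_1]<4<[b_2]<7$. Hence
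\[
\frac{(4-x)(7-x)}{([b_1]-x)([b_2]-x)}=1+\frac{t_1}{[b_1]-x}+\frac{t_2}{[b_2]-x}\qquad\text{with } t_1,t_2>0 .
\]
This is the spectral density of unit white noise $\varepsilon$ plus two independent first-order autoregressions $\theta^1,\theta^2$ with coefficients $b_1,b_2$. The remaining factor is that of an autoregressive filter of order two. So $U$ has a representation
\[
U_t=c\,U_{t-1}-\tfrac1{12}U_{t-2}+\theta^1_t+\theta^2_t+\varepsilon_t
\]
with $c=2/3$, and another with $c=7/12$.

Two independent copies of $U$ form a model with no edge between the coordinates. Now use $c=2/3$ for one copy and $c=7/12$ for the other, and rotate the pair by $45^\circ$. The observed distribution is unchanged and the noise coordinates remain independent. But the coefficient matrix at lag one now has off-diagonal entries of size $1/24$. In both models the driver is a sampled reversible Ornstein--Uhlenbeck process, and there is no feedback.
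\end{Example}

\section{Detecting an Edge from a Single Series}\label{Sec:rate}

Let $\V$ be finite, with at least two elements, and fix $\rho\in(0,1)$ and $\eta>0$. Let $\mathcal M(\rho,\eta)$ be the class of stationary models \eqref{Eq:model} such that:
\begin{itemize}
\item each $Q_v$ is reversible with respect to $\pi_v$, with spectrum in $[\rho,1]$;
\item $k\ge\eta$ and $\eta\le d\pi_v/d\pi\le1/\eta$, where $\pi$ is the distribution of $\theta_t$.
\end{itemize}
No mixing condition is imposed. Fix $x\neq x'$ and $y\neq y'$ in $\V$, and define the \emph{strength}
\[
S(\theta)=\Big(\log\frac{k_\theta(y\,|\,x)\,k_\theta(y'\,|\,x')}{k_\theta(y'\,|\,x)\,k_\theta(y\,|\,x')}\Big)^2,
\qquad \bar S_n=\frac1n\sum_{t=1}^nS(\theta_t).
\]
In Corollaries~\ref{Cor:lag} and~\ref{Cor:inst}, an edge is absent exactly when finitely many such strengths vanish. The minimax error at strength $r$ is
\[
\mathrm{err}_n(r)=\inf_\phi\Big[\sup_{S\equiv0}P(\phi=1)+\sup P(\phi=0,\ \bar S_n\ge r)\Big].
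\]
Here $\phi$ ranges over tests based on $V_1,\dots,V_n$, and both suprema are over $\mathcal M(\rho,\eta)$.

The test is built from the closed walks of Eq.~\ref{Eq:loop}. Put
\[
\Gamma_u=\big(\ell_u(x,y)\,\ell_u(x',y')-\ell_u(x,y')\,\ell_u(x',y)\big)^2 .
\]
The two products lie in $[\eta^6,\eta^{-6}]$, and their ratio is the cross ratio in $S$. By the mean value theorem,
\begin{equation}\label{Eq:compare}
\eta^{12}S\le\Gamma_u\le\eta^{-12}S .
\end{equation}
Expanding the square writes $\Gamma_u$ as a combination, with coefficients $1,-2,1$, of three closed walks from $u$. Each has twelve virtual steps. Algorithm~\ref{Alg:test} replaces each of these steps by a combination of runs.

\begin{algorithm}
\caption{Run Test for an Edge of Strength $r$}\label{Alg:test}
\begin{enumerate}
\item Put $\sigma=\rho\eta$ and $m=\lceil(\log n)/68\rceil$. With $T_m$ the Chebyshev polynomial, define $q$ and $c_1,\dots,c_m$ by
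\[
q(z)=T_m\Big(\frac{1+\sigma-2z}{1-\sigma}\Big)\Big/\,T_m\Big(\frac{1+\sigma}{1-\sigma}\Big)=1-\sum_{j=1}^mc_jz^j .
\]
\item In the expansion of each $\Gamma_u$, replace every virtual step $v\to w$ by the formal sum over $j$ of $c_j$ times the $j$-step walk $v\to\cdots\to v\to w$. Multiply out.
\item Let $Z_t$ be the sum of the coefficients of those walks that the series follows from time $t$ onward.
\item Report an edge if $\frac1n\sum_{t\le n-12m}Z_t\ge\eta^{12}r/2$.
\end{enumerate}
\end{algorithm}

\begin{Theorem}\label{Th:rate}
\begin{enumerate}
\item[(a)] If $c<\sqrt{\rho\eta}/34$, then $\mathrm{err}_n(n^{-c})\to0$, and Algorithm~\ref{Alg:test} achieves this.
\item[(b)] If $|\V|=2$, $\eta\le1/3$ and $c>\frac2\pi\arctan\sqrt\rho$, then $\mathrm{err}_n(n^{-c})\to1$.
\end{enumerate}
\end{Theorem}

For a binary series and fixed $\eta\le1/3$, the best exponent thus lies between two constant multiples of $\sqrt\rho$. The proof of (b) combines duality with the three-lines theorem, a method used by Polyanskiy, Suresh and Wu~\cite{Polyanskiy17} for population recovery.

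\begin{proof}[Proof of (a)]
Constants $C$ depend only on $\eta$. Note that $|\V|\le1/\eta$ and $\sigma\le1/2$. By reversibility and Eq.~\ref{Eq:positive}, $A_{vv}$ is self-adjoint on $H_v$ with spectrum in $[\sigma,1]$. On that interval,
\[
|q|\le2\Big(\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\Big)^m\le2e^{-2m\sqrt\sigma}.
\]
The norms of $H_v$ and $L^2(\pi)$ agree up to a factor $C$. So the operator
\[
\sum_jc_jA_{vv}^{\,j-1}A_{vw}-D_{vw}=-q(A_{vv})D_{vw}
\]
has norm at most $Ce^{-2m\sqrt\sigma}$ on $L^2(\pi)$. A bound of the same form holds for the error in a product of twelve such factors.

Let $\mathcal F_t$ be generated by $(\theta_s,V_s)_{s\le t}$. Given $\mathcal F_t$, the probability that the series follows $u_0,\dots,u_N$ from time $t$ is
\[
\mathbf 1\{V_t=u_0\}\,(A_{u_0u_1}\cdots A_{u_{N-1}u_N}1)(\theta_t).
\]
Since $\theta_t$ has distribution $\pi$, it follows that
\[
\big\|\E[Z_t\,|\,\mathcal F_t]-\Gamma_{V_t}(\theta_t)\big\|_2\le Ce^{-2m\sqrt\sigma}.
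\]

All roots of $q$ are positive, so $\sum_j|c_j|\le q(-1)\le T_m(7)\le14^m$. Hence $|Z_t|\le4\cdot14^{12m}\le4e^{32m}$. The variable $Z_t$ is $\mathcal F_{t+12m}$-measurable, so the differences $Z_t-\E[Z_t\,|\,\mathcal F_t]$ are uncorrelated at lags $12m$ and above. Altogether,
\[
\Big\|\frac1n\sum_{t\le n-12m}Z_t-\frac1n\sum_{t\le n}\Gamma_{V_t}(\theta_t)\Big\|_2
\le C\Big(e^{-2m\sqrt\sigma}+e^{32m}\sqrt{\frac mn}+\frac mn\Big)\le Cn^{-\sqrt\sigma/34}.
\]
By Eq.~\ref{Eq:compare}, the second average is zero if $S\equiv0$, and it is at least $\eta^{12}r$ if $\bar S_n\ge r$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $\gamma\in(0,1)$ so small that $\rho'=\rho/(1-\gamma)<1$ and $\alpha=\frac4\pi\arctan\sqrt{\rho'}<2c$. Then $\alpha<1$. Put $a=\gamma/16$, $\tau=1/(\sqrt n\log n)$ and $K=[\rho',1]$. For a real polynomial $F$, let $\|F\|_K$ and $\|F\|_{\mathbb T}$ be the maxima of $|F|$ on $K$ and on the unit circle.

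\medskip
\noindent\emph{Step 1: two mixing distributions.} The map
\[
z\longmapsto\frac4\pi\arctan\sqrt{\frac{\rho'-z}{1-\rho'z}}
\]
takes the unit disc slit along $K$ conformally onto the strip $0<\mathrm{Re}\,\zeta<1$. It sends the slit to the left edge, the circle to the right edge, and $0$ to $\alpha$. The three-lines theorem gives $|F(0)|\le\|F\|_K^{1-\alpha}\|F\|_{\mathbb T}^\alpha$. By the inequality of arithmetic and geometric means,
\[
\tau^\alpha|F(0)|\le\|F\|_K+\tau\|F\|_{\mathbb T}.
\]
Apply the Hahn--Banach theorem to the pairs $(F|_K,F)$, inside the product of $C(K)$ and the space of polynomials, normed by the right side. It yields a signed measure $\xi$ on $K$, of total variation at most 1, with
\[
\Big|\tau^\alpha F(0)-\int F\,d\xi\Big|\le\tau\|F\|_{\mathbb T}.
\]
Taking $F=1$ shows that $\epsilon=\xi(K)$ satisfies $|\epsilon-\tau^\alpha|\le\tau$. Thus $\epsilon n^c\to\infty$ and $\epsilon n\to\infty$. For large $n$, define two probability measures by
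\[
\mu_0=\xi^++(1-\xi^+(K))\,\delta_1,\qquad
\mu_1=\xi^-+\epsilon\,\delta_0+(1-\xi^+(K))\,\delta_1 .
\]
They satisfy
\begin{equation}\label{Eq:match}
\Big|\int F\,d\mu_0-\int F\,d\mu_1\Big|\le2\tau\|F\|_{\mathbb T}.
\end{equation}

\medskip
\noindent\emph{Step 2: two models.} Let $\V=\{-1,1\}$. Model $i\in\{0,1\}$ has hidden state $(\lambda,s)$ with $s=\pm1$, and mechanism $k(w\,|\,v)=(1+asw)/2$. Under $Q_v$, a \emph{refresh} occurs with probability $\gamma$. At a refresh, $\lambda$ is drawn from $\mu_i$ and $s$ is drawn independently with mean $av$. Otherwise $\lambda$ is kept, and $s$ is kept with probability $\lambda$ and redrawn with mean $av$ with probability $1-\lambda$. By Doeblin's condition each model, together with its refresh times, has a unique stationary version. By uniqueness, this version is invariant under reversing all the signs $s_t$ and $V_t$.

When $\lambda=0$, the sign $s$ is freshly drawn and is discarded after one use. In model 1 we may therefore replace the two states $(0,\pm1)$ by one state $*$ with mechanism $(1+a^2vw)/2$. This does not change the distribution of the data. We have $S(*)>0$, independently of $n$, and $S=0$ in all other states.

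After this replacement both models belong to $\mathcal M(\rho,\eta)$. To see this, let $\pi_v$ be the distribution drawn at a refresh. On $L^2(\pi_v)$,
\[
Q_v=(1-\gamma)\big(\lambda I+(1-\lambda)\E[\,\cdot\,|\,\lambda]\big)+\gamma\,\E[\,\cdot\,],
\]
where the bracket acts as the identity at $*$. This operator is self-adjoint and is at least $(1-\gamma)\rho'=\rho$. Every sign $s_t$ was last drawn with mean $\pm a$, so $d\pi_v/d\pi$ lies between $(1-a)/(1+a)$ and its reciprocal. Finally, $k\ge(1-a)/2>1/3$.

In model 0, $S\equiv0$. In model 1, the indicator of $\theta_t=*$ has mean $\epsilon$ and autocorrelation $(1-\gamma)^j$ at lag $j$. Its average over $n$ steps has variance at most $2\epsilon/(\gamma n)$, which is $o(\epsilon^2)$. So $\bar S_n\ge\epsilon S(*)/2\ge n^{-c}$ with probability tending to one.

\medskip
\noindent\emph{Step 3: the models cannot be distinguished.} Reveal the refresh times, which have the same distribution in both models and cut time into blocks. Also reveal the earlier part of the block containing time 1, and the observation just before that block. By the sign symmetry, this observation is uniform given the refresh times in both models.

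Consider a block of length $L$, in the description before the states $(0,\pm1)$ were merged. Given the preceding observations and $\lambda$, the density of its observations relative to the uniform distribution is a polynomial $F(\lambda)$. For $\lambda\in[0,1]$ we have $F(\lambda)\ge(1-a)^L\ge e^{-2aL}$.

To bound $F$ for complex $\lambda$, track the mass $m_0$ and the first moment $m_1$ of the unnormalized distribution of $s$. The pair starts at $(1,\pm a)$. An observation $v$, and the transition that follows it, act respectively by
\begin{align*}
(m_0,m_1)&\mapsto(m_0+avm_1,\ m_1+avm_0),\\
(m_0,m_1)&\mapsto(m_0,\ \lambda m_1+(1-\lambda)avm_0).
\end{align*}
For $|\lambda|\le1$ these maps increase $\max(|m_0|,|m_1|)$ by factors of at most $1+a$ and $1+2a$. The final mass is $F(\lambda)$, so $\|F\|_{\mathbb T}\le e^{3aL}$.

By Eq.~\ref{Eq:match}, the $\chi^2$ divergence between the two conditional distributions of the block is at most
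\[
(2\tau e^{3aL})^2e^{2aL}=4\tau^2e^{\gamma L/2}.
\]
The length of a block that starts after time 1 is at most a geometric variable with parameter $\gamma$. The length of the first block is at most the sum of two independent such variables. In both cases $\E e^{\gamma L/2}$ is bounded, since $(1-\gamma)e^{\gamma/2}<1$. By the chain rule, the Kullback--Leibler divergence between the two models is $O(n\tau^2)$, which tends to zero. Pinsker's inequality completes the proof.
\end{proof}

\section{Conclusion}

This paper studied first-order time series whose mechanism is changed by a hidden Markov driver of any dimension, possibly with feedback from the current observation. Under persistence and the regularity conditions in (A1)--(A3), we showed that (1) the odds ratio is exactly the identifiable part of the mechanism, and (2) it determines the changing causal graph in three classes of models. Under the further restrictions of Section~\ref{Sec:rate}, we showed that (3) an edge can be detected at a polynomial rate, whose best exponent for binary data is of order $\sqrt\rho$.

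The results describe what the data contain. Algorithm~\ref{Alg:test} uses runs of the entire observed vector, which are rare when there are many variables, and we do not propose it as a practical method in that case.

Three questions remain open. First, what is the exact exponent in Theorem~\ref{Th:rate}, and can sparsity of the graph reduce its dependence on the size of the alphabet? Second, which graphs with both kinds of edges can be distinguished by their odds ratios when condition (ii) of Corollary~\ref{Cor:both} fails? Third, the graph is not identifiable with two lags, but which features of such models are?

\end{document}
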